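# Critical actuation attacks on constrained linear systems: a two-sided analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a reachable discrete-time linear system with symmetric convex constraints, in which an attacker commands a fraction of the input set. We give a test for undefendability that is, at every horizon, at least as strong as the spectral conditions of Trodden, Maestre and Ishii, and that can be stronger by an arbitrarily large factor. The test has a converse. If there are $m$ inputs and the constraints consist of $q$ centred quadratic inequalities, as for symmetric polytopes and ellipsoids, then a Riccati bound determines the infinite-horizon critical fraction to within a factor $10\sqrt{m\ln 2q}$, whatever the dynamics and the state dimension. For an unstable single-input system, the critical fraction is at most $1/(1+M_A)$, where $M_A$ is the product of the moduli of the unstable eigenvalues. It is at least $1/(4M_A)$ when the state constraint set is large enough.

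## 1. Introduction

An attacker who injects false data into an actuator harms a control system twice: the injection disturbs the state, and it uses up part of a limited actuation range. Beyond some size of attack, no controller can enforce the state constraints. Trodden, Maestre and Ishii (2019) bounded this critical size from above, in terms of the spectral radius, when the dominant eigenvalue is real and positive. Their condition is only sufficient, and its distance from the critical size was not quantified.

In this paper we bound the critical size from both sides, for reachable systems with symmetric constraints. The main result, Theorem 11, has two parts. The first is an ellipsoidal test that needs no assumption on the spectrum and contains both the earlier bound and a bound built from the Riccati recursion. The second shows that, for $m$ inputs and $q$ centred quadratic constraints, the infinite-horizon Riccati bound is correct to within a factor $10\sqrt{m\ln 2q}$. A finite-horizon version holds with the horizon doubled and a further factor $\sqrt2$. Examples show that neither $\sqrt m$ nor $\sqrt{\ln q}$ can be removed for this bound, and that the earlier conditions have no guarantee of this kind, even with two states.

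The analysis also shows which part of the spectrum matters. For an unstable single-input system with loose state constraints, Theorem 13 determines the critical size, within a factor of four, from the product of the unstable eigenvalues. This product can be exponentially larger than the spectral radius.

The closest work is Trodden, Maestre and Ishii (2025), which extends the 2019 bound to arbitrary eigenvalues and Jordan blocks. It also allows disturbances that do not enter through the input, which we do not consider. Both papers prove that a certain auxiliary set is empty, and our test dominates every bound obtained in that way in the present setting. Schulze Darup et al. (2017) treat stable systems without a control input. Ellipsoidal bounds on target tubes go back to Bertsekas and Rhodes (1971), and Summers and Goulart (2013) use linear-quadratic problems to bound constrained min-max problems. The product of the unstable eigenvalues is familiar from volume, variance and entropy arguments in control (Tatikonda and Mitter, 2004; Braslavsky et al., 2007; Fang and Zhu, 2020).

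The converse results borrow from discrepancy theory. Banaszczyk and Szarek (1997) applied Ehrhard's inequality inductively to sections of a convex set. Smirnov and Vershynin (2026) used the Fisher information of a cosine-squared density for online balancing. Guo, Fang and Lu (2026) proved the Komlós conjecture by rearranging a density along fibres, controlling its directional variation, and passing to a mean height; see also Karingula and Lovett (2026) and Hollom (2026). These ideas are theirs, and our scalar Propositions 9(b) and 10(b) are close relatives of their arguments. We add a causal version, a Gaussian version for vector inputs that loses only a logarithm in the number of constraints, and the connection with Riccati equations.

*Notation:* The symbols $\oplus$ and $\ominus$ denote Minkowski sum and difference, $h_Y$ is the support function of $Y$, and $|\cdot|$ is the Euclidean norm. A PC-set is compact and convex with the origin in its interior. For $P\succeq0$, we write $|P|_Y\triangleq\max_{y\in Y}y^\top Py$. The standard Gaussian measure in any dimension is $\gamma$, and $\Phi$ is the normal distribution function. For a variable $w=(w_0,\dots,w_{N-1})$ with blocks $w_k\in\mathbb R^m$, $\nabla_k$ is the gradient in block $k$ and $\operatorname{tr}_kG$ is the trace of the $k$th diagonal block of $G$. An infimum over an empty set of values of $\alpha\in[0,1)$ equals $1$.

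## 2. Problem statement

The system under attack is
$$x_{k+1}=Ax_k+Bu_k,\qquad u_k=v_k+a_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. For a given $\alpha\in[0,1)$, the defender observes $x_k$ and chooses $v_k\in(1-\alpha)U$. The attacker, knowing both, then chooses $a_k\in\alpha U$. The defender wishes to keep $x_k\in X$.

**Assumption 1.** $(A,B)$ is reachable, and $X$ and $U$ are PC-sets with $X=-X$ and $U=-U$.

The converse part of the main result also needs a finite description of the constraints.

**Assumption 2.** There are matrices $Q_j,R_j\succeq0$, $j=1,\dots,q$, with $Q_j=0$ or $R_j=0$ for each $j$, such that
$$X=\{x:x^\top Q_jx\le1\ \ \forall j\},\qquad U=\{u:u^\top R_ju\le1\ \ \forall j\}.$$

An ellipsoid counts as one constraint, and so does a pair of opposite facets of a polytope. Necessarily $q\ge2$.

## 3. Preliminary analysis

**Definition 3.** The attack set $\alpha U$ is *defendable* if some initial state and some feedback law keep $x_k\in X$ for all $k$ and all attacks. Otherwise it is *undefendable*.

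The states that can be defended for $i$ steps form the sets
$$C_0^\alpha=X,\qquad C_{i+1}^\alpha=\{x\in X:\ \exists v\in(1-\alpha)U,\ \ (Ax+Bv)\oplus\alpha BU\subseteq C_i^\alpha\}.$$
Let $C_\infty^\alpha=\bigcap_iC_i^\alpha$. The *critical scaling factors* are
$$\alpha_i\triangleq\inf\{\alpha:C_i^\alpha=\emptyset\},\qquad 1\le i\le\infty.$$

**Lemma 4.** Suppose Assumption 1 holds.

1. The sets $C_i^\alpha$ are compact, convex and symmetric, and they decrease in $i$ and in $\alpha$.
2. The set $\alpha U$ is defendable if and only if $C_\infty^\alpha\ne\emptyset$, in which case $C_\infty^\alpha$ is robust control invariant. Moreover, $\alpha_\infty=\lim_i\alpha_i$.
3. Suppose a rule that chooses $v_k\in\mathbb R^m$ from $a_0,\dots,a_{k-1}$ gives, from $x_0=0$, $u_k\in U$ and $x_{k+1}\in X$ for all $k<N$ and all attacks in $\alpha U$. Then $\alpha_N\ge\alpha$.

The first two parts follow by induction and compactness (Bertsekas, 1972). For the third, $v_k\oplus\alpha U\subseteq U$ forces $v_k\in(1-\alpha)U$, by comparison of support functions. Backward induction then gives $x_k\in C^\alpha_{N-k}$.

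**Remark 5.** If $X$ is not symmetric, induction shows that $\frac12(C_i^\alpha\oplus(-C_i^\alpha))$ lies in the $i$-step set for $X_s=\frac12(X\oplus(-X))$. All of our upper bounds on $\alpha_i$ therefore remain valid when computed with $X_s$.

## 4. Outer bounds and winning sets

### 4.1 Known results

The bounds of Trodden et al. (2019, 2025) are conditions for emptiness of
$$S_j^\alpha=\Big[X\oplus(1-\alpha)\bigoplus_{k=0}^{j-2}A^kBU\Big]\ominus\alpha\bigoplus_{k=0}^{j-1}A^kBU.$$
The best bound available by this route is
$$\sigma_i\triangleq\inf\{\alpha:S_j^\alpha=\emptyset\text{ for some }1\le j\le i\}.$$
By symmetry, $S_j^\alpha$ is non-empty exactly when it contains the origin. Hence it is empty exactly when some direction $z$ satisfies
$$\alpha\sum_{k=0}^{j-1}\eta_k>h_X(z)+(1-\alpha)\sum_{k=0}^{j-2}\eta_k,\qquad\eta_k\triangleq h_{BU}\big((A^k)^\top z\big).\tag{2}$$
Suppose the spectral radius $\rho_A$ is an eigenvalue, and take for $z$ a corresponding left eigenvector. Then (2) gives the bound $\bar\alpha_j$ in the main theorem of Trodden et al. (2019), so $\sigma_i\le\bar\alpha_i$. (We read that theorem with left eigenvectors and symmetric $X$, as its proof requires.) For $\rho_A\ge1$, $\bar\alpha_i$ tends to $1/(1+\rho_A)$.

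We use rearrangement in two settings:

- *Gaussian:* $\mu=\gamma$ on $\mathbb R^m$, $\nu=\gamma$ on $\mathbb R$, and $\Lambda(s)=\Phi(s)$.
- *Lebesgue:* $m=1$, $\mu$ and $\nu$ are Lebesgue measure, and $\Lambda(s)=2|s|$.

For a Lipschitz function $f\ge0$ on $\mathbb R^m$ with bounded support, define $f^*\ge0$ on $\mathbb R$ by
$$\{f^*>t\}=\{s:\Lambda(s)<\mu(f>t)\},\qquad t\ge0.$$

**Lemma 6.** The following facts are known.

1. (Ehrhard, 1983.) For non-empty open convex $E,E'$ and $t\in[0,1]$,
$$\Phi^{-1}\gamma(tE\oplus(1-t)E')\ge t\,\Phi^{-1}\gamma(E)+(1-t)\,\Phi^{-1}\gamma(E').$$
2. (Ehrhard, 1984; Baernstein, 2019.) In both settings, $f^*$ is equimeasurable with $f$ and is Lipschitz with no larger constant. Also $\int|(f^*)'|^2d\nu\le\int|\nabla f|^2d\mu$, and $\|f^*-g^*\|_p\le\|f-g\|_p$ for $p=2,\infty$.
3. (Royen, 2014, applied to level sets.) If $E$ is closed, symmetric and convex, and $h$ is bounded, even and log-concave, then $\int_Eh\,d\gamma\ge\gamma(E)\int h\,d\gamma$.
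4. (Ledoux, 2001.) If $G\succeq0$ and $\operatorname{tr}G\le1$, then $\gamma\{\sqrt{w^\top Gw}>1+s\}\le e^{-s^2/2}$ for $s\ge0$.
5. (Prékopa, 1973.) Marginals of log-concave densities are log-concave.
6. (John, 1948.) For a symmetric PC-set $U\subset\mathbb R^m$ there is $W\succ0$ such that $|W^{-1/2}u|\le1$ on $U$ and $W=\sum_lc_lb_lb_l^\top$, with $b_l\in U$, $c_l>0$ and $\sum_lc_l=m$. In particular, $\operatorname{tr}(WH)\le m|H|_U$ for $H\succeq0$.
7. (Schneider, 1993.) For non-empty compact convex $E,D$, the volume of $E\oplus tD$, $t\ge0$, is a polynomial in $t$ with non-negative coefficients and degree at most $\dim D$.
8. The least eigenvalue of $-d^2/ds^2+|s|$ on $\mathbb R$ is $\mathfrak a=1.0187\ldots$, the modulus of the first zero of the derivative of the Airy function. By scaling, $\int(f')^2+t^3\int|s|f^2\ge\mathfrak at^2\int f^2$ for $t>0$ and compactly supported Lipschitz $f$.

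### 4.2 New results

For $P,R\succeq0$, let $\mathcal R(P,R)\succeq0$ be the Riccati map, defined by
$$x^\top\mathcal R(P,R)x=\min_v\big[(Ax+Bv)^\top P(Ax+Bv)+v^\top Rv\big].$$
The first result propagates a possibly degenerate ellipsoid containing $C_k^\alpha$.

**Proposition 7.** Suppose Assumption 1 holds and $C_k^\alpha\subseteq\{x:x^\top Px\le c\}$, where $P\succeq0$ and $c\ge0$. Choose $d\in\alpha BU$ and put $\delta=\sqrt{d^\top Pd}$.

(a) If $\delta^2>c$, then $C_{k+1}^\alpha=\emptyset$.

(b) Otherwise, choose $Q,R\succeq0$ and $\tau\ge0$ with $\tau\delta(\sqrt c-\delta)\le2$. Then $C_{k+1}^\alpha\subseteq\{x:x^\top P^+x\le c^+\}$, where
$$P^+=Q+\mathcal R(P+\tau Pdd^\top P,\,R),\qquad c^+=c-\delta^2+(1-\alpha)^2|R|_U+|Q|_X.$$

To show that an attack set *can* be defended, we use a game on the space of input sequences.

**Definition 8.** A set $\Omega\subset(\mathbb R^m)^N$ is *$r$-winning* if there are maps $z_k=z_k(w_0,\dots,w_{k-1})$ such that every sequence $w$ with $|w_k-z_k|\le r$ for all $k$ lies in $\Omega$.

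This worst-case property follows from a condition on averages.

**Proposition 9.** Let $\psi\ge0$ be Lipschitz on $(\mathbb R^m)^N$, and let $\Omega=\{\psi>0\}$ be non-empty, bounded and convex.

(a) If $\int|\nabla_k\psi|^2d\gamma\le\frac1{100}\int\psi^2d\gamma$ for every $k$, then $\Omega$ is $\frac12$-winning.

(b) If $m=1$ and $\int|\nabla_k\psi|^2dw\le T\int\psi^2dw$ for every $k$, then $\Omega$ is $0.395/\sqrt T$-winning.

Suitable choices of $\psi$ give two criteria in which the horizon $N$ does not appear.

**Proposition 10.**

(a) Let $q\ge2$. Let finitely many matrices $G_\ell\succeq0$ satisfy $\sum_\ell G_\ell\succ0$, $\operatorname{tr}G_\ell\le1$ for every $\ell$, and $\sum_\ell\operatorname{tr}_kG_\ell\le q$ for every $k$. Then $\{w:w^\top G_\ell w\le24\ln2q\ \ \forall\ell\}$ is $\frac12$-winning.

(b) Let $m=1$. Let finitely many vectors $g_\ell$ span $\mathbb R^N$, with $\sum_\ell g_{\ell,k}^2\le H$ for every $k$. Then $\{w:|g_\ell^\top w|\le1\ \ \forall\ell\}$ is $0.251/\sqrt H$-winning.

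## 5. How large must an undefendable attack set be?

Start Proposition 7 from $(P,c)=(Q_0,|Q_0|_X)$ for any $Q_0\succeq0$, and apply it repeatedly. The choices of $(d,Q,R,\tau)$ may differ between steps. Let $\hat\alpha_i$ be the infimum of those $\alpha$ for which some choices lead to case (a) at a step $k\le i-1$.

One family of choices gives a bound in terms of the ordinary Riccati recursion. Call $Q,R\succeq0$ *normalized* if $|Q|_X+|R|_U\le1$, and put
$$P_0=Q,\qquad P_{k+1}=Q+\mathcal R(P_k,R),\qquad H_k=R+B^\top P_kB.$$
Thus $a^\top H_ka$ is the least value of $\sum_{l=0}^k(x_{l+1}^\top Qx_{l+1}+u_l^\top Ru_l)$ subject to $x_0=0$ and $u_0=a$. The matrices $H_k$ are non-decreasing, and are bounded by reachability. Define
$$\beta_i\triangleq\Big(\sup_{(Q,R)\text{ normalized}}\ \frac1i\sum_{k=0}^{i-1}|H_k|_U\Big)^{-1/2}.\tag{3}$$
The sequences $\hat\alpha_i$, $\sigma_i$ and $\beta_i$ are non-increasing, and the index $\infty$ denotes their limits. In particular,
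$$\beta_\infty^{-2}=\sup_{(Q,R)\text{ normalized}}|R+B^\top P_\infty B|_U,\qquad P_\infty=\lim_kP_k.$$
For $Q,R\succ0$, the matrix $P_\infty$ is the stabilizing solution of the algebraic Riccati equation.

**Theorem 11.** Suppose Assumption 1 holds.

(i) For $1\le i\le\infty$,
$$\alpha_i\le\hat\alpha_i\le\min\{\sigma_i,\beta_i\}.$$

(ii) If Assumption 2 also holds and $\kappa\triangleq10\sqrt{m\ln2q}$, then
$$\beta_\infty\le\kappa\,\alpha_\infty,\qquad\text{and}\qquad\beta_{2i}\le\sqrt2\,\kappa\,\alpha_i\quad(1\le i<\infty).$$

**Corollary 12.** Under Assumptions 1 and 2, the attack set $\alpha U$ is undefendable if $\alpha>\min\{\sigma_\infty,\beta_\infty\}$, and defendable if $\alpha<\beta_\infty/\kappa$.

For one input and an ellipsoidal $X$, for example, $\kappa<12$ in every state dimension.

The second theorem gives bounds that depend on the spectrum alone. Let $M_A\triangleq\prod_\lambda\max\{1,|\lambda|\}$, the product being over the eigenvalues of $A$ with multiplicity.

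**Theorem 13.** Suppose Assumption 1 holds.

(i) If $M_A>1$, then
$$\alpha_\infty\le\frac1{1+M_A^{1/m}}.$$

(ii) If $m=1$, there is a number $L$, depending on $A$, $B$ and $U$, such that
$$\alpha_\infty\ge\frac1{4M_A}\qquad\text{whenever }X\supseteq[-L,L]^n.$$

For a single input, (i) strictly improves $1/(1+\rho_A)$ as soon as two eigenvalues lie outside the unit circle. By (ii), no bound that is valid for all $X$ can improve on it by a factor of four or more.

**Remark 14.** A single Riccati equation already gives a two-sided estimate. Let $U=[-1,1]$ and $X=\{x:\|Fx\|_\infty\le1\}$, where $F$ has $q-1$ rows. Put $H=1+B^\top P_\infty B$ for the weights $(F^\top F,1)$. Then
$$\frac1{4\sqrt H}\le\alpha_\infty\le\sqrt{\frac qH}.$$
The upper bound is Theorem 11(i) with the normalized weights $(F^\top F,1)/q$. The lower bound is (8) in Appendix E with the optimal gain.

**Remark 15.** The proof of Theorem 11(ii) uses only convex combinations of the pairs $(Q_j,R_j)$, and only the quantity $\operatorname{tr}(WH_k)/m\le|H_k|_U$ of Lemma 6(6). The inequalities relating $\alpha_i$ and $\beta_i$ therefore survive these two substitutions in (3). The supremum then becomes a concave maximization over $q$ weights, since $\operatorname{tr}(WH_k)$ is a minimum of linear functions of $(Q,R)$.

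## 6. Illustrative examples

**An unbounded gain with two states.** For $L\ge1$, let
$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad U=[-1,1],\quad X=\{|x_1|\le1,\ |x_1-Lx_2|\le1/L\}.$$
Let $\alpha\le1/(L+2)$. Then $\alpha BU\subseteq X$. Also, every $(s,t)\in[-\alpha,\alpha]^2$ is the sum of $(Lt,t)\in X$ and $(s-Lt,0)\in(1-\alpha)BU$. So no $S_j^\alpha$ is empty, and $\sigma_i\ge1/(L+2)$ for all $i$.

Now take $x^\top Qx=\frac12L^2(x_1-Lx_2)^2$ and $R=\frac12$. Then
$$2H_2\ge\min_{u_1,u_2}\big[u_2^2+L^2(u_2-Lu_1)^2+L^2(u_1-L)^2\big].$$
Since $u_2-(u_2-Lu_1)-L(u_1-L)=L^2$, the Cauchy–Schwarz inequality gives $L^4\le6H_2$. Hence $\beta_3\le5/L^2$. The ratio $\sigma_\infty/\beta_3$ is unbounded, although $n=2$, $m=1$ and $q=3$ are fixed.

**Several unstable modes.** For a reachable single-input system with eigenvalues $2,3,4$, the limiting bound of Trodden et al. (2019) is $1/5$. Theorem 13 gives $\alpha_\infty\le1/25$, and $\alpha_\infty\ge1/96$ for large $X$.

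The upper bound can be attained. Let $x^+=(Mx_n+u,x_1,\dots,x_{n-1})$ with $M>1$, and let $X$ and $U$ be unit cubes. Here $M_A=M$ and $\rho_A=M^{1/n}$. For $\alpha=1/(1+M)$, the law $v=-Mx_n$ is admissible on $[-\alpha,\alpha]^n$ and keeps that set invariant. Thus $\alpha_\infty=1/(1+M)$. Taking $m$ decoupled copies attains Theorem 13(i) for every $m$.

**The factor $\sqrt{\ln q}$.** Take the shift register $x^+=(u,x_1,\dots,x_{n-1})$ with $U=[-1,1]$ and $X=\{\|x\|_1\le1\}$, so that $q=2^{n-1}+1$. The attacker can force $|u_k|\ge\alpha$ at every step, so $\alpha_\infty\le1/n$. Using zero input after the initial impulse gives $H_k\le R+n|Q|_X\le n$. Hence $\beta_\infty/\alpha_\infty\ge\sqrt n\ge\sqrt{\log_2q}$.

**The factor $\sqrt m$.** Let input $j$ drive a shift register of length $j$, for $j=1,\dots,m$, and let $y\in\mathbb R^m$ collect the last cells. Take $U$ to be the Euclidean unit ball and $X=\{|y|^2\le1,\ |x|^2\le m\}$, so that $q=3$. By attacking input $j$ at time $m-j$, the attacker forces $|y|^2\ge m\alpha^2$ at time $m$. Thus $\alpha_\infty\le1/\sqrt m$.

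A unit impulse $a$ followed by zero input has state cost at most $|Q|_X\sum_{j=1}^m(a_j^2+1/m)=2|Q|_X$. So $|H_k|_U\le2$, and $\beta_\infty/\alpha_\infty\ge\sqrt{m/2}$.

## 7. Discussion

The results locate the critical factor up to explicit ratios; they do not compute it exactly. Three limitations remain.

1. The dependence of $\kappa$ on $m$, and separately on $q$, has the right order for $\beta_\infty$. We do not know whether the stronger bound $\hat\alpha_\infty$ admits a smaller ratio, and we do not claim that the constants $10$ and $4$ are optimal.
2. The Riccati bound alone need not be below the earlier one. For $A=2$, $B=1$ and $X=U=[-1,1]$, one has $\beta_\infty=1/2$ and $\sigma_\infty=1/3$. The correction $\tau$ in Proposition 7 is what allows one test to contain both.
3. The converse is an existence result. It shows that the maximal robust control invariant set is non-empty, but gives no efficient way to compute a defence.

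## 8. Conclusions and future work

For reachable systems with centred quadratic constraints, the infinite-horizon critical size of an actuation attack is determined by a linear-quadratic problem, up to a factor that depends only on the numbers of inputs and constraints. For unstable single-input systems with loose state constraints, it lies between $1/(4M_A)$ and $1/(1+M_A)$. Natural next steps are a converse for asymmetric constraints and an efficient synthesis of the defence.

## Appendix A. Proof of Proposition 7

Let $x\in C_{k+1}^\alpha$, let $v$ be an input that witnesses this, and put $y=Ax+Bv$. Both $y+d$ and $y-d$ lie in $C_k^\alpha$, so
$$y^\top Py+2|d^\top Py|+\delta^2\le c.\tag{4}$$
This is impossible if $\delta^2>c$, which proves (a).

If $\delta>0$, then $t=|d^\top Py|/\delta$ satisfies $t^2\le y^\top Py$, and (4) gives $(t+\delta)^2\le c$. Hence $|d^\top Py|\le\delta(\sqrt c-\delta)$, which also holds when $\delta=0$. Therefore $\tau(d^\top Py)^2\le2|d^\top Py|$, and (4) yields
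$$y^\top(P+\tau Pdd^\top P)y\le c-\delta^2.$$
Add the inequalities $v^\top Rv\le(1-\alpha)^2|R|_U$ and $x^\top Qx\le|Q|_X$. The resulting left-hand side is at least $x^\top P^+x$, which proves (b). ∎

## Appendix B. Proof of Proposition 9

We use the Gaussian setting for (a) and the Lebesgue setting for (b). Integrals are taken with respect to the corresponding product measure. Normalize so that $\int\psi^2=1$.

*Step 1: one rearrangement.* Let $f(y,w)\ge0$ be bounded and Lipschitz, where $w\in\mathbb R^m$. Suppose that $E=\{f>0\}$ is convex and is bounded in $w$, and in the Lebesgue setting that $E$ is bounded. Rearrange $f(y,\cdot)$ for each $y$ to obtain $f^*(y,s)$. Writing $E_y$ for the section of $E$ at $y$, we have
$$\{f^*>0\}=\{(y,s):\Lambda(s)<\mu(E_y)\}.\tag{5}$$
For non-empty sections, convexity gives $E_{ty+(1-t)y'}\supseteq tE_y\oplus(1-t)E_{y'}$. So the set (5) is convex: by Lemma 6(1) in the Gaussian setting, and by additivity of lengths in the Lebesgue setting.

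By Lemma 6(2), $f^*$ is bounded and Lipschitz in $s$. The case $p=\infty$ shows that it is also Lipschitz in $y$. It has the same $L^2$ norm as $f$, and $\int|\partial_sf^*|^2\le\int|\nabla_wf|^2$. For a coordinate vector $e$ of $y$, the case $p=2$ gives
$$\int|f^*(y+he,s)-f^*(y,s)|^2d\nu(s)\le\int|f(y+he,w)-f(y,w)|^2d\mu(w).$$
Divide by $h^2$, integrate in $y$ and let $h\to0$. Dominated convergence gives $\int|\partial_ef^*|^2\le\int|\partial_ef|^2$.

*Step 2: all blocks.* Put $\psi^{(N)}=\psi$. For $k=N-1,\dots,0$, obtain $\psi^{(k)}$ from $\psi^{(k+1)}$ by rearranging in the block $w_k$. Then $\psi^{(k)}$ is a function of $(w_0,\dots,w_{k-1},s_k,\dots,s_{N-1})$, and $\Omega_k=\{\psi^{(k)}>0\}$ is open and convex. By Step 1, the function $f=\psi^{(0)}$ satisfies
$$\int f^2=1,\qquad\int|\partial_{s_k}f|^2\le\int|\nabla_k\psi|^2\quad\text{for all }k.$$

*Step 3: a point of $\Omega_0$.* A probability measure with finite mean that is carried by an open convex set has its mean in that set.

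In case (a), let $\bar s=\int sf^2d\gamma\in\Omega_0$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\bar s_k=2\int f\,\partial_{s_k}f\,d\gamma\ge-\tfrac15.$$

In case (b), $f$ is even in each variable, because rearranging in one variable preserves evenness in the others. So the point with coordinates $\bar s_k=\int|s_k|f^2$ lies in $\Omega_0$. Applying Lemma 6(8) on each line parallel to the $s_k$-axis gives $T+t^3\bar s_k\ge\mathfrak at^2$. The choice $t^2=3T/\mathfrak a$ yields
$$\bar s_k\ge2(\mathfrak a/3)^{3/2}T^{-1/2}>0.395\,T^{-1/2}.$$

*Step 4: the strategy.* Let $r$ be the radius claimed in the proposition. We maintain the property
$$(w_0,\dots,w_{k-1},\bar s_k,\dots,\bar s_{N-1})\in\Omega_k,$$
which holds for $k=0$. If it holds for $k$, then by (5) the bounded open convex set
$$E=\{w_k:(w_0,\dots,w_k,\bar s_{k+1},\dots,\bar s_{N-1})\in\Omega_{k+1}\}$$
has $\mu(E)>\Lambda(\bar s_k)$. It suffices to show that $E$ contains a closed ball of radius $r$. We then take $z_k$ to be its centre, and the property for $k=N$ says that $w\in\Omega$.

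In case (b), $E$ is an interval of length greater than $2r$, as required.

In case (a), put $p=\gamma(E)>\Phi(-\frac15)\ge\frac12-\frac1{5\sqrt{2\pi}}$. Let $w$ be standard Gaussian conditioned on $E$, and let $z$ be its mean. For a unit vector $\theta$, the random variable $h_E(\theta)-\theta^\top w$ is non-negative and has density at most $1/(p\sqrt{2\pi})$. Its mean is therefore at least $p\sqrt{2\pi}/2$. Hence
$$h_E(\theta)-\theta^\top z\ge p\sqrt{\pi/2}>\sqrt{\pi/8}-0.1>0.52$$
for all unit $\theta$, and $E$ contains the closed ball of radius $\frac12$ about $z$. ∎

## Appendix C. Proof of Proposition 10

In both parts we choose $\psi=\prod_\ell\psi_\ell$ with Lipschitz, even, log-concave factors bounded by $1$. On the bounded convex set $\Omega=\{\psi>0\}$ we write $\psi^2=e^{-V}$. The function $V$ will be convex with a locally Lipschitz gradient. Let $\mathbb E$ be expectation under the probability measure proportional to $\psi^2d\gamma$ in (a), and to $\psi^2dw$ in (b). The ratio of integrals in Proposition 9 is then $\frac14\mathbb E|\nabla_kV|^2$.

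Fix a scalar coordinate $\zeta$ of $w$, and let a prime denote differentiation in $\zeta$. On a line in this direction, both $e^{-V}$ and $V'e^{-V}=-2\psi\psi'$ tend to zero at the boundary of $\Omega$. In case (b), integration by parts gives $\mathbb E(V')^2=\mathbb EV''$. In case (a), it gives
$$\mathbb E(V')^2=\mathbb EV''-\mathbb E[\zeta V'],\qquad\mathbb E[\zeta V']=1-\mathbb E\zeta^2.$$
Lemma 6(3), applied to the slabs $\{|\zeta|\le t\}$, shows that $\mathbb E\zeta^2\le1$. So in both cases
$$\mathbb E(V')^2\le\mathbb EV''.\tag{6}$$

*Part (a).* Put $t_\ell=\sqrt{w^\top G_\ell w}$ and $t_0=1+\sqrt{2\ln60q}>4$. Let $\psi_\ell=\chi(t_\ell)$, where $\chi(t)$ equals $1$ for $t\le t_0$, equals $\cos(t-t_0)$ for $t_0\le t\le t_0+\pi/2$, and vanishes thereafter. Then $V=\sum_\ell\phi(t_\ell)$, where $\phi=-2\ln\chi$ is convex and non-decreasing. Denote its derivatives by $\dot\phi$ and $\ddot\phi$.

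Let $g$ be the diagonal entry of $G_\ell$ for the coordinate $\zeta$. The Cauchy–Schwarz inequality gives $(t_\ell')^2\le g$, and $t_\ell''=(g-(t_\ell')^2)/t_\ell\le g/t_\ell$. Summing (6) over the coordinates in block $k$,
$$\mathbb E|\nabla_kV|^2\le\sum_\ell\operatorname{tr}_kG_\ell\ \mathbb E\big[\ddot\phi(t_\ell)+\dot\phi(t_\ell)/t_\ell\big].$$
The bracket vanishes for $t_\ell<t_0$. For $t_0<t<t_0+\pi/2$,
$$\chi^2\,(\ddot\phi+\dot\phi/t)=2+\frac{\sin2(t-t_0)}t\le\frac94.$$

Let $\nu_\ell$ be the probability measure proportional to $\prod_{j\ne\ell}\psi_j^2\,d\gamma$. By Lemma 6(3) and 6(4),
$$\nu_\ell\{t_\ell>t_0\}\le\gamma\{t_\ell>t_0\}\le\frac1{60q}.$$
Consequently,
$$\mathbb E\big[\ddot\phi(t_\ell)+\dot\phi(t_\ell)/t_\ell\big]\le\frac94\cdot\frac{\nu_\ell\{t_\ell>t_0\}}{\nu_\ell\{t_\ell\le t_0\}}\le\frac9{4(60q-1)}.$$
It follows that $\mathbb E|\nabla_kV|^2\le9/236<1/25$. By Proposition 9(a), the set $\Omega=\{t_\ell<t_0+\pi/2\ \ \forall\ell\}$ is $\frac12$-winning. Finally, $(t_0+\pi/2)^2/\ln2q$ decreases in $q$ and is less than $24$ at $q=2$. So $\Omega$ lies in the set of the statement.

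*Part (b).* Discard any zero vectors $g_\ell$. Let $\psi_\ell=\cos(\frac\pi2g_\ell^\top w)$ where $|g_\ell^\top w|<1$, and $\psi_\ell=0$ elsewhere. By (6),
$$\mathbb E|\nabla_kV|^2\le\frac{\pi^2}2\sum_\ell g_{\ell,k}^2\ \mathbb E\sec^2\!\big(\tfrac\pi2g_\ell^\top w\big).$$
By Lemma 6(5), $g_\ell^\top w$ has density proportional to $\cos^2(\pi t/2)\,p(t)$ on $(-1,1)$, where $p$ is even and log-concave. Then $p$ is non-increasing on $(0,1)$, so $\int_{-1}^1\cos(\pi t)\,p(t)\,dt\ge0$. Hence
$$\mathbb E\sec^2\!\big(\tfrac\pi2g_\ell^\top w\big)=\frac{\int p}{\frac12\int(1+\cos\pi t)\,p}\le2.$$
Proposition 9(b) applies with $T=\pi^2H/4$, and $0.79/\pi>0.251$. ∎

## Appendix D. Proof of Theorem 11

The inequality $\alpha_i\le\hat\alpha_i$ follows from Proposition 7. In part (i) it suffices to treat finite $i$ and pass to the limit.

*Proof that $\hat\alpha_i\le\sigma_i$.* Suppose (2) holds for some $\alpha$, some $j\le i$ and some $z$, which is necessarily non-zero. Put
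$$z_k=(A^k)^\top z,\qquad r_k=h_X(z)+(1-2\alpha)\sum_{l<k}\eta_l.$$
Then (2) reads $\alpha\eta_{j-1}>r_{j-1}$. Each $r_k-\alpha\eta_k$ is affine in $\alpha$ and positive at $\alpha=0$. After an arbitrarily small increase of $\alpha$, we may therefore assume that it is non-zero for all $k<j$.

We show that, up to the first $k$ with $\alpha\eta_k>r_k$, the recursion can produce a positive multiple of $(z_kz_k^\top,r_k^2)$, with $r_k>0$. For $k=0$, take $Q_0=zz^\top$. The recursion is homogeneous, so in the inductive step we may take the multiple to be $1$. Choose $d$ with $\delta=z_k^\top d=\alpha\eta_k$. If $\delta>r_k$, case (a) occurs. If $\eta_k=0$, then $B^\top z_k=0$, and $Q=0$, $R=0$, $\tau=0$ give the next pair.

Otherwise put $e=r_k-\delta>0$, $f=(1-\alpha)\eta_k>0$ and $\theta=(r_k+\delta)/e$, and choose
$$Q=0,\qquad\tau=\frac2{\delta e},\qquad R=\frac{\theta e}f\,B^\top z_kz_k^\top B.$$
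Then $P+\tau Pdd^\top P=\theta z_kz_k^\top$, $c-\delta^2=\theta e^2$ and $(1-\alpha)^2|R|_U=\theta ef$. Minimizing over the scalar $z_k^\top Bv$ gives
$$(P^+,c^+)=\frac{\theta e}{e+f}\,\big(z_{k+1}z_{k+1}^\top,\ (e+f)^2\big),$$
and $e+f=r_{k+1}$. So case (a) occurs by step $j-1$.

*Proof that $\hat\alpha_i\le\beta_i$.* Fix normalized $(Q,R)$. Take $Q_0=Q$, use these weights at every step, and set $\tau=0$. The recursion then produces the matrices $P_k$, with numbers $c_k$. At step $k$ take $d=\alpha Bb$, where $b\in U$ maximizes $b^\top H_kb$. Then
$$\delta_k^2\ge\alpha^2|H_k|_U-\alpha^2|R|_U.$$
Since $\alpha^2+(1-\alpha)^2\le1$, we obtain $c_{k+1}\le c_k+1-\alpha^2|H_k|_U$. If case (a) does not occur for any $k\le i-1$, then
$$\alpha^2|H_{i-1}|_U\le c_{i-1}+|R|_U\le i-\alpha^2\sum_{k=0}^{i-2}|H_k|_U.$$
If $\alpha>\beta_i$, some normalized pair violates this inequality. This proves (i).

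*Proof of (ii).* Fix $N\ge1$, and let $\Gamma_N$ be the supremum of $|H_{N-1}|_U$ over normalized pairs. Taking $Q=0$ shows that $\Gamma_N\ge1$. Since $H_k$ is non-decreasing, $\Gamma_N\le2\beta_{2N}^{-2}$ and $\Gamma_N\le\beta_\infty^{-2}$. By Lemma 4(2), both assertions follow once we prove
$$\alpha_N\ge\frac1{\kappa\sqrt{\Gamma_N}}.\tag{7}$$

Let $W$ be as in Lemma 6(6). Consider impulse responses $\Theta=(\Theta_0,\dots,\Theta_{N-1})$, consisting of $m\times m$ matrices with $\Theta_0=I$. Put $\Xi_0=0$ and $\Xi_{k+1}=A\Xi_k+B\Theta_k$, and define
$$J_{j,k}=\operatorname{tr}\big[W(\Xi_{k+1}^\top Q_j\Xi_{k+1}+\Theta_k^\top R_j\Theta_k)\big],\qquad J_j(\Theta)=\sum_{k<N}J_{j,k}.$$
Each $J_j$ is convex in $\Theta$. For a probability vector $\omega$, the pair $\sum_j\omega_j(Q_j,R_j)$ is normalized, and its optimal linear-quadratic response gives
$$\sum_j\omega_jJ_j(\Theta)=\operatorname{tr}(WH_{N-1})\le m\Gamma_N.$$
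Hence there is a single $\Theta$ with $J_j(\Theta)<\frac{25}{24}m\Gamma_N$ for all $j$. Otherwise, the convex set of vectors that dominate some $(J_j(\Theta))_j$ could be separated from $(-\infty,\frac{25}{24}m\Gamma_N)^q$, giving an $\omega$ that contradicts the last display.

Put $\lambda=5\sqrt{m\Gamma_N\ln2q}$. Parametrize the trajectories from $x_0=0$ by
$$u_k=\frac1\lambda\sum_{l\le k}\Theta_{k-l}W^{1/2}w_l,\qquad x_{k+1}=\frac1\lambda\sum_{l\le k}\Xi_{k+1-l}W^{1/2}w_l.$$
For $k<N$ and $j\le q$, define $G_{kj}\succeq0$ by
$$w^\top G_{kj}w=24\ln(2q)\,\big(x_{k+1}^\top Q_jx_{k+1}+u_k^\top R_ju_k\big).$$
Then $\operatorname{tr}_lG_{kj}=24J_{j,k-l}/(25m\Gamma_N)$ for $l\le k$, and it is zero for $l>k$. Summing over $l$ gives $\operatorname{tr}G_{kj}\le1$. Summing instead over $k$ and $j$ gives $\sum_{k,j}\operatorname{tr}_lG_{kj}\le q$. Also $\sum_{k,j}G_{kj}\succ0$, because $U$ is bounded and the map $w\mapsto(u_k)_k$ is invertible.

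By Proposition 10(a), the set of $w$ for which $u_k\in U$ and $x_{k+1}\in X$ for all $k<N$ is $\frac12$-winning. Let $z_k$ be the corresponding maps. The defender plays
$$v_k=\frac1\lambda\Big(W^{1/2}z_k+\sum_{l<k}\Theta_{k-l}W^{1/2}w_l\Big),$$
and, after the attack, records $w_k=z_k+\lambda W^{-1/2}a_k$. Then $v_k+a_k$ equals the input $u_k$ parametrized above, and $|w_k-z_k|\le\lambda\alpha$. For $\alpha=1/(2\lambda)$, all constraints therefore hold against every attack. Since $2\lambda=\kappa\sqrt{\Gamma_N}$, Lemma 4(3) gives (7). ∎

## Appendix E. Proof of Theorem 13

*Part (i).* Let $\alpha>0$ with $C_\infty^\alpha\ne\emptyset$, and put $D=BU$ and $E=C_\infty^\alpha\ominus\alpha D$. By invariance, $E$ is non-empty and
$$A(E\oplus\alpha D)\subseteq AC_\infty^\alpha\subseteq E\oplus(1-\alpha)D.$$
The set $E$ is compact, convex and symmetric. The span of $E\oplus D$ is thus $A$-invariant and contains the range of $B$. By reachability it is $\mathbb R^n$, so $E\oplus\alpha D$ has non-empty interior.

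Let $\Pi$ be the quotient map by the spectral subspace of the eigenvalues with $|\lambda|\le1$. The map induced by $A$ on the quotient has determinant of modulus $M_A$. With $f(t)=\operatorname{vol}(\Pi E\oplus t\,\Pi D)$, the inclusion above gives
$$0<M_Af(\alpha)\le f(1-\alpha).$$
By Lemma 6(7), $f$ is a polynomial of degree at most $m$ with non-negative coefficients. As $M_A>1$, we must have $1-\alpha>\alpha$, and then
$$f(1-\alpha)\le\Big(\frac{1-\alpha}\alpha\Big)^mf(\alpha).$$
Hence $\alpha\le1/(1+M_A^{1/m})$.

*Part (ii).* Scale $B$ so that $U=[-1,1]$. For a gain $K$ with $A+BK$ stable, put $\theta_0=1$, and put $\xi_k=(A+BK)^{k-1}B$ and $\theta_k=K\xi_k$ for $k\ge1$. We first show that, if $X\supseteq\{x:\|Fx\|_\infty\le1\}$, then
$$\alpha_\infty\ge\frac{0.251}{\sqrt H},\qquad H=\sum_{k\ge0}\big(\theta_k^2+|F\xi_{k+1}|^2\big).\tag{8}$$

Fix $N$, and parametrize trajectories by $u_k=\sum_{l\le k}\theta_{k-l}w_l$ and $x_{k+1}=\sum_{l\le k}\xi_{k+1-l}w_l$. The linear forms $u_k$, together with the entries of $Fx_{k+1}$, for $k<N$, satisfy the hypothesis of Proposition 10(b). With the resulting maps $z_k$, the defender plays $v_k=z_k+\sum_{l<k}\theta_{k-l}w_l$ and records $w_k=z_k+a_k$. Lemma 4(3) gives $\alpha_N\ge0.251/\sqrt H$. Letting $N\to\infty$ proves (8).

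Now fix $r\in(0,1)$. By pole placement, choose $K$ to move each eigenvalue $\lambda$ with $|\lambda|\ge1$ to $r^2/\bar\lambda$, leaving the others in place. Then
$$\sum_{k\ge0}\theta_kz^{-k}=\frac{\det(zI-A)}{\det(zI-A-BK)}=\prod_{|\lambda|\ge1}\frac{z-\lambda}{z-r^2/\bar\lambda}.$$
Each factor has modulus $|\lambda|/r$ on $|z|=r$, and is analytic on $|z|\ge r$, including at infinity. The maximum principle and Parseval's identity give $\sum_k\theta_k^2\le M_A^2r^{-2n}$.

Choose $r$ close to $1$, and then $L$ large, so that $F=I/L$ gives $H\le(1.004\,M_A)^2$. Then (8) yields $\alpha_\infty\ge1/(4M_A)$ whenever $X\supseteq[-L,L]^n$. ∎
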